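# Do the Weights of ProxConnect Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxConnect (PC) trains quantized networks by dual averaging with a proximal quantizer whose parameter diverges. On convex problems its objective values are known to converge. We ask whether its weights do, and answer in four parts: (a) in $t$ steps the weights travel a distance $o(\sqrt{\log t})$; (b) they converge for every coordinatewise or polyhedral convex regularizer; (c) in general they do not converge, and the bound in (a) is optimal; (d) the schedule of the diverging parameter is critical, since slowing it by a factor that tends to infinity, however slowly, restores convergence, while no bounded factor does. Our counterexamples include Euclidean projection onto a convex body in $\mathbb R^3$, from every interior starting point, and nuclear norm regularization. The same construction shows that matrix exponentiated gradient can fail to converge on a smooth convex loss.

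## 1 Introduction

BinaryConnect [1] evaluates gradients at quantized weights and accumulates them in continuous ones. Dockhorn et al. [2] derived this rule from the generalized conditional gradient algorithm, applied to a smoothed dual problem, and extended it to ProxConnect. Their derivation dictates how fast the quantizer hardens, and it yields convergence of the objective for convex losses and regularizers. Convex regularizers have since become a practical way to quantize [3].

Training ends by rounding and deploying the weights. If the minimizer is not unique, convergence of the objective leaves open whether the deployed model ever stops changing. Two observations in [2] suggest that it should. First, PC differs from ProxQuant [4] only in which copy of the weights is updated, and ProxQuant converges on convex problems. Second, smoothing the dual adds a vanishing ridge penalty to the primal, and the minimizers of such penalized problems converge.

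We show that this expectation is false and determine by how much it can fail:

- In Section 3, we bound the distance travelled by the weights and show that ergodic averaging has no effect on their convergence.
- In Section 4, we prove convergence for large classes of quantizers and losses.
- In Section 5, which contains our main results, we construct smooth convex losses on which the weights oscillate forever, as fast as Section 3 permits. We also show that a product of two convergent quantizers can fail.
- In Section 6, we show that the smoothing parameter of PC lies just on the wrong side of a sharp threshold.

## 2 Background

We minimize $f=\ell+\mathsf r$ over a Euclidean space. Throughout, $\ell$ is convex with $L$-Lipschitz gradient, $\mathsf r$ is proper, closed and convex, and the set $\mathcal W$ of minimizers is nonempty. Gradients are exact, and the step sizes are any sequence with

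$$0<\eta_t\le 1/L,\qquad \gamma_t:=1+\sum_{s<t}\eta_s\to\infty .$$

As in [2], a star marks continuous weights, and $\mathsf P^\gamma_{\mathsf r}(w^*)=\arg\min_w \frac1{2\gamma}\|w-w^*\|^2+\mathsf r(w)$.

**ProxQuant (PQ).** The update $w_{t+1}=\mathsf P_{\mathsf r}^{\eta_t}(w_t-\eta_t\nabla\ell(w_t))$ is the proximal gradient method. With a constant step below $1/L$, its iterates converge [5] along a path of finite length [6].

**ProxConnect (PC).** The update is

$$w_t=\mathsf P_{\mathsf r}^{\gamma_t}(w_t^*),\qquad w_{t+1}^*=w_t^*-\eta_t\nabla\ell(w_t). \tag{1}$$

Up to a shift of index, $\gamma_t$ is the diverging parameter $1/\pi_{t-1}$ of [2]. This is a form of regularized dual averaging [7, 8]. For an indicator $\mathsf r=\iota_C$, it is lazy projected gradient descent.

**Convergence of the iterates.** Existing proofs for methods of this type assume an isolated minimizer [9], or a reciprocity condition: the Bregman divergence to a point must vanish whenever the iterates approach that point [10, 11]. Pauwels [12] showed that conditions of this kind are restrictive on nonpolyhedral domains.

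**Counterexamples.** The closest result is due to Bolte and Pauwels [13], who designed a Legendre function on the square for which mirror descent with a linear loss does not converge. Frank–Wolfe iterates can also fail to converge [14]. The oscillation example of [4] relies on a nonconvex regularizer. We know of no earlier smooth convex counterexample for a Euclidean proximal map or for the von Neumann entropy.

## 3 How Far Can the Weights Travel?

Define the path length and the ergodic average by

$$\mathrm{Len}_t=\sum_{s<t}\|w_{s+1}-w_s\|,\qquad \bar w_t=\frac{\sum_{s<t}\eta_sw_s}{\sum_{s<t}\eta_s}.$$

**Theorem 3.1.** The weights of PC are bounded, and all their cluster points lie in $\mathcal W$. Moreover,

$$f(w_t)-\min f=o(1/\gamma_t),\qquad \mathrm{Len}_t=o\big(\sqrt{\log\gamma_t}\big),\qquad \|\bar w_t-w_t\|\to0 .$$

All proofs are in Appendix A. This one adapts classical energy estimates for proximal methods [15]. By the last assertion, the averages converge exactly when the weights do.

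## 4 When Do the Weights Settle?

Dockhorn et al. [2] assemble quantizers from univariate maps and from products over groups of weights. For convex regularizers, the following building blocks are safe.

**Theorem 4.1.** Suppose that $\mathsf r$ is a sum of functions of disjoint groups of weights, each of which is univariate, polyhedral, or the indicator of a planar set. Then the weights of PC converge for every loss.

This covers the regularizers of [3]. Alternatively, we may restrict the loss.

**Theorem 4.2.** Suppose that $\ell(w)=\phi(Bw)+\langle c,w\rangle$, where $\phi$ has a Lipschitz gradient and is strongly convex on bounded sets. Then, for every regularizer, the weights converge to the minimizer of $\frac12\|w-w_0^*\|^2+\mathsf r(w)$ over $\mathcal W$.

This covers least squares, logistic regression and linear losses, so the linear loss of [13] cannot give a counterexample here. The proof uses an idea of Boyle and Dykstra [16].

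## 5 Weights That Never Settle

### 5.1 A Squared Hinge Loss

Call $\psi:[0,\infty)\to[8,\infty)$ a *profile* if it is nondecreasing and

$$\int_0^\infty \frac{dk}{\psi(k)}<\infty. \tag{2}$$

Put $\Psi(k)=\int_0^k\psi$ and $\chi(k)=k+\frac12\sin k$. Let $K\ge0$ be a random variable with $\Pr(K>k)=e^{-\Psi(k)}$, and set $S_1=e^K$ and $S_2=e^{\chi^{-1}(K)}$. Given linear functionals $x_1,\dots,x_n,y$ of the weights, with $n\in\{1,2\}$, define

$$\ell(w)=\frac12\sum_{i=1}^n\mathbf E\,\big(S_i\,y(w)-x_i(w)\big)_+^2 . \tag{3}$$

This loss is convex, and its gradient is Lipschitz because $\mathbf ES_i^2<\infty$.

The gradient of (3) is nearly orthogonal to the weights. It therefore pushes $w_t^*$ to infinity while barely reducing the Bregman divergence to the minimizers. Each doubling of $\|w_t^*\|$ removes a fraction of order $1/\psi$ of that divergence, so by (2) a positive amount survives. The remainder keeps moving the weights along the solution set.

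### 5.2 Three Weights Suffice

Write $w=(x,y,\zeta)\in\mathbb R^3$, and let

$$C=\overline{\operatorname{conv}}\{c_k:k\ge0\},\qquad c_k=\big(2^{-k},\,4^{-k},\,(-1)^k\big).$$

A convex hull of points with alternating heights was used by Cominetti et al. [17] against under-relaxed cyclic projections.

**Theorem 5.1.** Fix a profile. Let $\mathsf r=\iota_C$, and let $\ell$ be (3) with $n=1$ and $x_1=x$. Start at any $w_0^*$ whose first coordinate is positive and whose third coordinate lies in $(-1,1)$, for example any interior point of $C$. Then, for every choice of step sizes, $w_t$ does not converge, and there is $c>0$ such that

$$\mathrm{Len}_t\ \ge\ c\,\Psi^{-1}\big(\tfrac12\log\gamma_t\big)\quad\text{for all large }t. \tag{4}$$

If the third coordinate starts at zero, it changes sign infinitely often with an amplitude bounded below. Its binarization thus depends forever on when training stops. By Theorem 4.1, no constraint set of lower dimension behaves this way.

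**Corollary 5.2.** Some profile gives

$$\mathrm{Len}_t\ge c\,\frac{\sqrt{\log\gamma_t}}{\log\log\gamma_t}\quad\text{for all large }t.$$

For every positive function $\omega(\gamma)=o(\sqrt{\log\gamma})$, some profile gives $\limsup_t\mathrm{Len}_t/\omega(\gamma_t)=\infty$. Hence the length bound in Theorem 3.1 cannot be improved.

**Example 5.3.** The objective can be made Lipschitz. Take $G>\max_C\|\nabla\ell\|$, start inside $C$, and use $\mathsf r=G\operatorname{dist}(\cdot,C)$. Since $\operatorname{dist}(w_t^*,C)\le G\sum_{s<t}\eta_s$, the quantizer acts as the projector onto $C$, and the run is unchanged. It is also unchanged if $\ell$ is replaced by its infimal convolution with $G\|\cdot\|$. The statement in [3] that the averaged iterates converge to a point of $\mathcal W$ should therefore be read as convergence of their distance to $\mathcal W$.

### 5.3 Standard Quantizers Fail Too

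With $n=2$, the loss supplies the oscillation and no special set is needed. On $3\times3$ matrices with the Frobenius inner product, take $x_i(W)=W_{i3}+W_{3i}$ and $y(W)=W_{33}$.

**Theorem 5.4.** Fix a profile, and let $\ell$ be (3) with $n=2$. In each of the following cases, for every choice of step sizes, the iterates do not converge and satisfy (4):

1. PC with the projector onto $\{W\succeq0:\operatorname{tr}W=1\}$, started at $W_0^*=0$.
2. Matrix exponentiated gradient [18], that is, (1) with $W_t=e^{W_t^*}/\operatorname{tr}e^{W_t^*}$, started at $W_0^*=0$.
3. PC with the projector onto the positive semidefinite cone, from a suitable starting point.
4. PC with the nuclear norm as regularizer and the loss $\ell(W)-\operatorname{tr}W$, from a suitable starting point.

Here the top eigenvector of $W_t$ records the direction in which a vector of accumulated gradients escapes to infinity. That an unbounded gradient trajectory can lack a limiting direction was shown in [13, 19]. The quantizer turns this phenomenon into nonconvergence of bounded iterates.

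### 5.4 Products of Quantizers

Products of proximal maps are proximal maps [2, Theorem 3.2], which lets each layer have its own quantizer. Convergence does not pass to products.

**Theorem 5.5.** Let $\mathsf P$ be the projector of the symmetric $2\times2$ matrices onto the positive semidefinite cone. With the quantizer $\mathsf P$, the weights of PC converge for every loss and starting point. With $\mathsf P\times\mathsf P$, there are a loss and a starting point for which they converge under no choice of step sizes.

## 6 How Fast May the Parameter Diverge?

Theorem A.3 of [2] allows a general smoothing parameter $\mu_t$. With $\beta_t=\mu_t\gamma_t$, that iteration reads

$$w_t=\mathsf P_{\mathsf r}^{\gamma_t/\beta_t}(w_t^*/\beta_t),\qquad w_{t+1}^*=w_t^*-\eta_t\nabla\ell(w_t). \tag{5}$$

PC is the case $\beta_t\equiv1$.

**Theorem 6.1.** Let $\beta_t$ be nondecreasing, with $\beta_0=1$ and $\beta_{t+1}-\beta_t=o(\eta_t)$. The weights in (5) converge for every loss, regularizer and starting point if and only if $\beta_t\to\infty$. In that case their limit is the point of $\mathcal W$ of least norm.

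For example, $\beta_t=1+\log\gamma_t$ repairs PC at no extra cost per step. The sufficiency part is an analogue of slow Tikhonov regularization for monotone flows [20].

## 7 Conclusion

Convexity and smoothness do not make the weights of ProxConnect converge, and their worst-case movement is governed by a sharp $o(\sqrt{\log t})$ law. The movement is slow, it is absent for coordinatewise convex regularizers, and a slightly slower schedule removes it. Our losses are flatter near the solution set than any power law. Whether the weights always converge when both the loss and the regularizer are convex and semialgebraic remains open.

## A Proofs

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on the run but not on $t$. For a sequence $a_t$, we write $\delta a=a_{t+1}-a_t$.

### A.1 Proofs for Section 3

We first record an inequality for the general iteration (5). It is a smooth variant of [2, Theorem A.3]. Let $h_t=\gamma_t\mathsf r+\frac{\beta_t}2\|\cdot\|^2$. Since $w_t^*\in\partial h_t(w_t)$,

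$$\Delta_t(w):=h_t(w)-h_t(w_t)-\langle w_t^*,w-w_t\rangle\ \ge\ \tfrac{\beta_t}2\|w-w_t\|^2 .$$

**Lemma A.1.** For every $w\in\operatorname{dom}\mathsf r$,

$$\eta_t\big(f(w_{t+1})-f(w)\big)+\tfrac{\delta\beta}2\big(\|w_{t+1}\|^2-\|w\|^2\big)\le\Delta_t(w)-\Delta_{t+1}(w). \tag{6}$$

*Proof.* Expanding the definitions, the right side equals

$$\Delta_t(w_{t+1})+\eta_t\big[\langle\nabla\ell(w_t),w_{t+1}-w\rangle+\mathsf r(w_{t+1})-\mathsf r(w)\big]+\tfrac{\delta\beta}2\big(\|w_{t+1}\|^2-\|w\|^2\big).$$

By convexity and smoothness, the inner product is at least $\ell(w_{t+1})-\ell(w)-\frac L2\|\delta w\|^2$. Finally, $\Delta_t(w_{t+1})\ge\frac{\eta_tL}2\|\delta w\|^2$. ∎

*Proof of Theorem 3.1.* Now $\beta_t\equiv1$. Put $e_t=f(w_t)-\min f$. Taking $w=p\in\mathcal W$ in (6) shows that $\Delta_t(p)$ is nonincreasing and that $\sum_t\eta_te_{t+1}<\infty$. In particular, $w_t$ is bounded. Taking $w=w_t$ gives

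$$\|\delta w\|^2\le2\eta_t(e_t-e_{t+1}).$$

Thus $e_t$ is nonincreasing, and $(\gamma_t-\gamma_s)e_t\le\sum_{\tau\ge s}\eta_\tau e_{\tau+1}$ for $s<t$. It follows that $\gamma_te_t\to0$. Cluster points are optimal because $f$ is closed.

Summation by parts gives

$$\sum_t\frac{\gamma_t}{\eta_t}\|\delta w\|^2\le2\sum_t\gamma_t(e_t-e_{t+1})=2e_0+2\sum_t\eta_te_{t+1}<\infty .$$

Since $\eta_t/\gamma_t\le(1+1/L)\log(\gamma_{t+1}/\gamma_t)$, the Cauchy–Schwarz inequality yields numbers $\varepsilon_s\to0$ with

$$\mathrm{Len}_t-\mathrm{Len}_s\le\varepsilon_s\sqrt{\log(\gamma_t/\gamma_s)}\qquad(s\le t).$$

This proves the length bound. It also shows, for fixed $\theta\in(0,1)$, that $\|w_s-w_t\|\to0$ uniformly over $s\le t$ with $\gamma_s\ge\theta\gamma_t$. The remaining indices have total weight at most $\theta+o(1)$ in $\bar w_t$. Since $\theta$ is arbitrary, $\bar w_t-w_t\to0$. ∎

### A.2 Proofs for Section 4

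Let $g$ be the gradient of $\ell$ at some minimizer of $f$. Both $\tilde\ell=\ell-\langle g,\cdot\rangle$ and $\tilde{\mathsf r}=\mathsf r+\langle g,\cdot\rangle$ are minimized there. Their sum is $f$, so both are minimized at every point of $\mathcal W$. With $v_t=w_t^*+\gamma_tg$, we have

$$v_t-w_t\in\gamma_t\,\partial\tilde{\mathsf r}(w_t). \tag{7}$$

*Proof of Theorem 4.1.* Let $p,q$ be cluster points. Since

$$\Delta_t(q)-\Delta_t(p)=\tfrac12\|q\|^2-\tfrac12\|p\|^2-\langle v_t,q-p\rangle,$$

the sequence $\langle v_t,q-p\rangle$ has a limit $\kappa$.

We claim that $\langle s,q-p\rangle\le0$ whenever $s\in\partial\tilde{\mathsf r}(w)$ and $w$ is close enough to $p$. It suffices to check this in each group where $p$ and $q$ differ.

- *Univariate.* If $p<q$, then $w<q$ for $w$ near $p$. As $q$ is a minimizer, $s\le0$. The case $p>q$ is symmetric.
- *Polyhedral.* Near $p$ we have $\partial\tilde{\mathsf r}(w)\subseteq\partial\tilde{\mathsf r}(p)$. Hence $\langle s,q-p\rangle\le\tilde{\mathsf r}(q)-\tilde{\mathsf r}(p)=0$.
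- *Planar set.* Here $\langle g,q-p\rangle=0$, so it suffices that $q-p$ be a feasible direction at $w$. Choose coordinates with $p=(0,0)$ and $q=(1,0)$. Feasibility is clear on the horizontal axis. If the set has points above the axis, fix one such point $a$. For $w$ above the axis and close to $p$, the point of $[q,a]$ at the height of $w$ lies to the right of $w$, as required. Points below the axis are treated in the same way.

By (7) and the claim, a subsequence with $w_t\to p$ gives $\kappa\le\langle p,q-p\rangle$. Exchanging $p$ and $q$ gives $\kappa\ge\langle q,q-p\rangle$. Hence $p=q$. ∎

*Proof of Theorem 4.2.* Let $p\in\mathcal W$. Strong convexity shows that $Bp$ does not depend on the choice of $p$, and that

$$\|B(w_t-p)\|^2\lesssim\tilde\ell(w_t)-\tilde\ell(p)\le e_t=o(1/\gamma_t).$$

We have $v_t=v_0-B^\top a_t$ with $a_t=\sum_{s<t}\eta_s(\nabla\phi(Bw_s)-\nabla\phi(Bp))$. Since $\sum_s\eta_se_s\le e_0/L+\sum_s\eta_se_{s+1}<\infty$, the Cauchy–Schwarz inequality gives $\|a_t\|\lesssim\sqrt{\gamma_t}$. By (7), $\langle v_t-w_t,p-w_t\rangle\le0$, and so

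$$\langle v_0-w_t,p-w_t\rangle\le\langle a_t,B(p-w_t)\rangle\to0 .$$

Every cluster point is therefore the projection of $v_0=w_0^*+g$ onto $\mathcal W$. This is the stated point, because $\mathsf r+\langle g,\cdot\rangle$ is constant on $\mathcal W$. ∎

### A.3 Proofs for Section 5

Let $\Psi_1=\Psi$ and $\Psi_2=\Psi\circ\chi$, so that $\Pr(S_i>s)=e^{-\Psi_i(\log s)}$ for $s\ge1$. Since $\chi'\ge\frac12$, both derivatives satisfy $\Psi_i'(k)\ge\frac12\psi(k/2)\ge4$ almost everywhere. Monotonicity and (2) imply $\psi(k)/k\to\infty$. Note also that $\frac12\le S_1/S_2\le2$. We extend $\psi$ by $\psi(0)$ to negative arguments, and define

$$m_i(z)=\mathbf E(S_i-z)_+,\qquad M_i(z)=\mathbf E(S_i-z)_+^2 .$$

These functions are finite, positive, continuous and decreasing.

**Lemma A.2.** For $z\ge1$,

$$e^{-\Psi_i(\log(z+1))}\le m_i(z)\le z\,e^{-\Psi_i(\log z)},\qquad M_i(z)\le\frac{8z\,m_i(z)}{\psi(\frac12\log z)} .$$

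*Proof.* The lower bound is $m_i(z)\ge\Pr(S_i>z+1)$. Put $a=\frac12\psi(\frac12\log z)\ge4$. The function $s^a\Pr(S_i>s)$ is nonincreasing on $[z,\infty)$. Integrating the tail gives $m_i(s)\le s\Pr(S_i>s)/(a-1)$ there, which proves the upper bound on $m_i$. Moreover,

$$M_i(z)=2\int_z^\infty m_i(s)\,ds\le\frac2{a-1}\int_z^\infty s\Pr(S_i>s)\,ds=\frac{2zm_i(z)+M_i(z)}{a-1}.$$

Hence $M_i(z)\le2zm_i(z)/(a-2)\le4zm_i(z)/a$. ∎

**The common recursion.** In the runs below, $w_t=\nabla H(w_t^*)$ for a convex $H$ with $1$-Lipschitz gradient. For the projector onto a set $C$, this is $H(w^*)=\max_{w\in C}\{\langle w^*,w\rangle-\frac12\|w\|^2\}$. For exponentiated gradient, it is $\log\operatorname{tr}\exp$.

The *energy* $F_t$ is $H(w_t^*)$ plus a constant chosen in each example. The loss (3) is nonnegative and positively $2$-homogeneous, so $\|\nabla\ell\|^2\le2L\ell$ and $\langle\nabla\ell(w),w\rangle=2\ell(w)$. Convexity and smoothness of $H$ give

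$$F_t-2\eta_t\ell(w_t)\le F_{t+1}\le F_t . \tag{8}$$

Up to a fixed functional, we can write $\langle w_t^*,\cdot\rangle=\sum_ib_ix_i-Ty$ with time-dependent coefficients $b=(b_i)$ and $T$. From now on, $x_i$ and $y$ also denote the values of these functionals at $w_t$. If $y>0$, put $z_i=x_i/y$. Differentiating (3) gives

$$2\ell(w_t)=y^2\sum_iM_i(z_i),\qquad \delta b_i=\eta_t\,y\,m_i(z_i),\qquad \delta T=\sum_i\big(z_i\,\delta b_i+\eta_t\,y\,M_i(z_i)\big). \tag{9}$$

Each example has a time $t_0\in\{0,1\}$ with the following property: $b_{t_0}>0$, and all coefficients $b\ge b_{t_0}$, $T\ge T_{t_0}$ produce positive $x_i$, $y$ and energy. Then $b$ and $T$ increase from time $t_0$ on. Their increments are bounded because $w_t$ is bounded.

Moreover, $(b,T)$ is *unbounded*. Otherwise it would converge, $y$ would have a positive limit, and (9) would give $\delta b_i\gtrsim\eta_t$, which is not summable.

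**Lemma A.3 (energy survives).** If $b_ix_i\lesssim F_t$ and $z_i\gtrsim b_i$ for all $i$ and all large $t$, then $F_t$ decreases to a limit $F_\infty>0$.

*Proof.* Say $z_i\ge cb_i$, and put $G(s)=1/\big(s\,\psi(\frac12\log(cs))\big)$. This function is decreasing, and it is integrable at infinity by (2). Since $z_i$ is bounded away from zero, the bound on $M_i$ in Lemma A.2 holds up to a constant also when $z_i<1$. By (8) and (9),

$$F_t-F_{t+1}\lesssim\sum_i\frac{x_i\,\delta b_i}{\psi(\frac12\log z_i)}\lesssim F_t\sum_iG(b_{i,t})\,\delta b_i .$$

If $\Lambda$ bounds the increments, then

$$G(b_{i,t})\,\delta b_i\le\int_{b_{i,t}}^{b_{i,t+1}}G+\Lambda\big(G(b_{i,t})-G(b_{i,t+1})\big),$$

which is summable in $t$. Thus $F_{t+1}\ge(1-\varepsilon_t)F_t$ with $\sum_t\varepsilon_t<\infty$. As $F_t>0$ for all $t\ge t_0$, the limit is positive. ∎

**Lemma A.4 (speed and direction).** Suppose that $\|b\|\to\infty$.

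(a) If $z_1\lesssim\|b\|$ and $y\gtrsim\|b\|^{-2}$ for large $t$, then $\log\|b_t\|\ge\Psi^{-1}(\frac12\log\gamma_t)-O(1)$.

(b) If $n=2$ and $z_i/b_i\to\kappa_i\in(0,\infty)$ for both $i$, then both $b_i\to\infty$ and

$$\log\frac{\kappa_1b_1}{\kappa_2b_2}=\frac12\sin\log(\kappa_2b_2)+o(1).$$

*Proof.* (a) Sum the identity $\eta_s=\delta b_1/(y\,m_1(z_1))$ over $s<t$. Lemma A.2 and the monotonicity of $b$ give

$$\gamma_t\lesssim\|b_t\|^3\exp\Psi\big(\log\|b_t\|+O(1)\big).$$

Since $\Psi(k)\ge8k$, we obtain $\log\gamma_t\le2\Psi(\log\|b_t\|+O(1))$.

(b) By (9), both coordinates run on the same clock:

$$R_t:=\sum_{s<t}\eta_sy_s=\sum_{s<t}\frac{b_{i,s+1}-b_{i,s}}{m_i(z_{i,s})}\qquad(i=1,2).$$

Some $b_i$ diverges and $m_i\le\mathbf ES_i$, so $R_t\to\infty$. If either $b_i$ were bounded, then $m_i(z_i)$ would be bounded below and $R_t$ would be bounded. So both diverge.

Fix $i$ and $\varepsilon>0$, and put $k_t=\log(\kappa_ib_{i,t})$. Both $\log z_{i,t}$ and $\log(z_{i,t}+1)$ equal $k_t+o(1)$. For large $t$, Lemma A.2 gives

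$$e^{\Psi_i(k_t-2\varepsilon)-k_t-\varepsilon}\le R_t\le O(1)+b_{i,t}\,e^{\Psi_i(k_t+\varepsilon)} .$$

For the lower bound we kept only the steps with $k_s\ge k_t-\varepsilon$, whose increments sum to at least $1$.

Because $\psi(k)/k\to\infty$, a factor $e^{O(k_t)}$ is absorbed by shifting the argument of $\Psi_i$ by a further $\varepsilon$. Hence $\Psi_i^{-1}(\log R_t)=\log(\kappa_ib_{i,t})+o(1)$. Since $\Psi_1^{-1}=\chi\circ\Psi_2^{-1}$ and $\chi$ is Lipschitz, we conclude that $\log(\kappa_1b_1)=\chi(\log(\kappa_2b_2))+o(1)$. ∎

*Proof of Theorem 5.1.* Write $w_t^*=(b,-T,\zeta^*)$, where $\zeta^*\in(-1,1)$ is constant. Take

$$F=H(w^*)-\tfrac12(\zeta^*)^2=\max_{w\in C}\Big\{bx-Ty-\tfrac12\big(x^2+y^2+(\zeta-\zeta^*)^2\big)\Big\}.$$

*Step 1: the energy survives.* Every point of $C$ satisfies $x^2\le y\le x\le1$, so $\frac12(x^2+y^2)\le y$. Testing with the point of $[c_k,c_{k+1}]$ at height $\zeta^*$ gives

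$$F\ge\min_{\xi\in\{2^{-k},\,2^{-k-1}\}}\big(b\xi-(T+1)\xi^2\big). \tag{10}$$

Taking $k$ large shows that $F>0$ whenever $b>0$. This forces $x\ge y>0$ at the maximizer, so the common recursion applies with $t_0=0$. Since $z\ge1$, we have $\delta T\ge\delta b$. Thus $T\to\infty$, and eventually $T\ge2$ and $b\le2T$. We consider only such times.

Put $\theta=b/(2T)\le1$ and $V=b^2/(4T)$. Choose $k$ in (10) with $\theta/2<2^{-k}\le\theta$. Then $\xi>\theta/4$ and $(T+1)\xi\le3b/4$, so

$$V/8\le F\le bx-Ty\le bx-Tx^2\le V. \tag{11}$$

In particular, $x\le b/T$ and $z\ge T/b$. These give $bx\le32F$ and $z\ge b/(32F_0)$. Lemma A.3 yields $F_\infty>0$.

Now $F_\infty\le V\le8F_0$. Hence $b\to\infty$, $\theta\asymp1/b$, and $x,y\to0$. Also $x\ge F_\infty/b$ by (11), so $y\ge x^2\gtrsim b^{-2}$ and $z\le1/x\lesssim b$. Lemma A.4(a) therefore applies.

*Step 2: the third weight oscillates.* The increments of $b$ and $T$ are bounded, so $\theta_{t+1}/\theta_t\to1$. Let $t_k$ be the first time at which $\theta\le2^{-k}$. Then $2^k\theta_{t_k}\to1$, and $t_k$ is strictly increasing for large $k$.

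The functional $bx-Ty$ takes the value

$$V\big(1-(1-2^{-j}/\theta)^2\big)$$

at $c_j$. At time $t_k$, this is $(1-o(1))V$ for $j=k$. For all other $j$, it is at most $(\frac34+o(1))V$, uniformly in $j$.

Let $k$ be even. Write $w_{t_k}=(1-\lambda)w^++\lambda w^-$, where $w^+$ and $w^-$ lie in the closed convex hulls of the even and the odd vertices. If $\lambda=0$, then $\zeta_{t_k}=1$. Otherwise $c_k-w^-$ is a feasible direction at $w_{t_k}$. Optimality of the projection and $x,y\to0$ then give

$$0\ge\langle w_{t_k}^*-w_{t_k},\,c_k-w^-\rangle\ge V/4+2(\zeta^*-\zeta_{t_k})-o(1).$$

Odd $k$ are symmetric. In all cases,

$$(-1)^k(\zeta_{t_k}-\zeta^*)\ge\min\{1-|\zeta^*|,\ F_\infty/8\}-o(1).$$

Thus $w_t$ does not converge. At least $\log_2(1/\theta_t)-O(1)$ of these swings are complete by time $t$, so $\mathrm{Len}_t\gtrsim\log b_t$. Lemma A.4(a) gives (4). ∎

*Proof of Corollary 5.2.* The profile $\psi(k)=8+k\log^2(e+k)$ has $\Psi^{-1}(s)\asymp\sqrt s/\log s$, which proves the first claim.

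For the second, let $k_0=0$ and choose $8\le k_1<k_2<\cdots$ tending to infinity such that $\omega(\gamma)\le2^{-j}\sqrt{\log\gamma}$ whenever $\log\gamma\ge k_j$. Set $\psi=2^jk_j$ on $[k_{j-1},k_j)$. Then $\int1/\psi\le1$ and $\Psi(k_j)\le2^jk_j^2$. At the first time with $\frac12\log\gamma_t\ge2^jk_j^2$, inequality (4) gives $\mathrm{Len}_t\gtrsim k_j$, while $\omega(\gamma_t)\lesssim2^{-j/2}k_j$. ∎

*Proof of Theorem 5.4.* In cases 1–3, the continuous weights have the form

$$U=\begin{pmatrix}0&b\\ b^\top&-T\end{pmatrix},\qquad b\in\mathbb R^2 .$$

In cases 1 and 2, $W_0=I/3$, and (9) makes $b_1,b_2,T$ positive after one step. In case 3, we start with any positive $b_1,b_2,T$.

The eigenvalues of $U$ are $\lambda$, $0$ and $-\lambda-T$, where $\lambda>0$ solves $\lambda(\lambda+T)=\|b\|^2$. Put $D=2\lambda+T$ and $\hat b=b/\|b\|$. The corresponding unit eigenvectors are

$$(\hat b\cos\vartheta,\ \sin\vartheta),\qquad(\hat b^\perp,\ 0),\qquad(-\hat b\sin\vartheta,\ \cos\vartheta),$$

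where $\sin^2\vartheta=\lambda/D$ and $\sin\vartheta\cos\vartheta=\|b\|/D$.

The matrix $W_t$ has the same eigenvectors. Its eigenvalues $(\alpha_+,\alpha_0,\alpha_-)$ are obtained from those of $U$ by projection onto the simplex, by softmax, or by taking positive parts, respectively.

In each case, $\epsilon:=\alpha_-/\alpha_+\le e^{-T}$. This is immediate in cases 2 and 3. In case 1, if $\alpha_->0$, then $\alpha_-=\alpha_+-D\le\alpha_+(1-D)$. Reading off the entries of $W_t$ gives

$$x=\frac{2\alpha_+(1-\epsilon)}D\,b,\qquad y=\frac{\alpha_+\big(\lambda+\epsilon(\lambda+T)\big)}D,\qquad z=\frac{2(1-\epsilon)}{\lambda+\epsilon(\lambda+T)}\,b. \tag{12}$$

We choose the energies as follows.

1. Take $F=H+\frac14$. Testing with the eigenvalues $(\frac12,\frac12,0)$ shows that $F\ge\lambda/2$. Once $T\ge1$, we have $F=\lambda/2+\lambda^2/4$ for $\lambda\le1$ and $F=\lambda-\frac14$ for $\lambda\ge1$.
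2. Take $F=\log\big((e^\lambda+1+e^{-\lambda-T})/2\big)$. Again $F\ge\lambda/2$.
3. Take $F=\lambda^2/2$.

The common recursion applies. By (8), $\lambda$ is bounded. Since $(b,T)$ is unbounded and $\|b\|^2=\lambda(\lambda+T)$, we get $T\to\infty$. By (12),

$$z_i\gtrsim b_i,\qquad b_ix_i\le2\alpha_+\lambda\le4F.$$

Lemma A.3 gives $F_\infty>0$, and the formulas for $F$ then show that $\lambda\to\lambda_\infty>0$.

Consequently $\|b\|^2\asymp T$, $y\asymp\|b\|^{-2}$ and $z_i/b_i\to2/\lambda_\infty$. Both parts of Lemma A.4 apply. In particular,

$$\log(b_1/b_2)=\tfrac12\sin\log(2b_2/\lambda_\infty)+o(1). \tag{13}$$

Since $\vartheta\to0$, the upper left $2\times2$ block of $W_t$ is

$$\alpha_0I+(\alpha_+-\alpha_0)\,\hat b\hat b^\top+o(1).$$

The coefficient $\alpha_+-\alpha_0$ tends to $\min\{\lambda_\infty,1\}$, $\tanh(\lambda_\infty/2)$ or $\lambda_\infty$, respectively. All three limits are positive.

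The argument of the sine in (13) tends to infinity in vanishing steps and equals $\log\|b\|+O(1)$. Hence $(W_t)_{11}-(W_t)_{22}$ swings between positive and negative values, bounded away from zero, $\gtrsim\log\|b_t\|$ times by time $t$. This proves nonconvergence and, with Lemma A.4(a), the bound (4).

For case 4, take a run $(U_t,W_t)$ of case 3 whose start is so small that $\lambda_0+T_0\le1$ and $L\lambda_0\le1$. Then $\delta T\le\eta_t\|\nabla\ell(W_t)\|\le\eta_tL\lambda_t\le\eta_t$, so $\lambda_t+T_t\le\gamma_t$.

Therefore $W_t^*:=U_t+\gamma_tI$ is positive semidefinite, and soft-thresholding its singular values at $\gamma_t$ gives exactly $W_t$. Also $W_{t+1}^*=W_t^*-\eta_t(\nabla\ell(W_t)-I)$. This is PC with the nuclear norm and the loss $\ell-\operatorname{tr}$. The objective is nonnegative and vanishes at $0$, so it has a minimizer. ∎

*Proof of Theorem 5.5.* *One cone.* Suppose first that $\mathcal W$ contains an interior point $p$ of the cone. Since $w_t^*-w_t$ is a normal vector at $w_t$,

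$$\Delta_0(p)\ge\Delta_t(p)\ge\langle w_t^*-w_t,\,w_t-p\rangle\gtrsim\|w_t^*-w_t\|.$$

So $w_t^*$ is bounded. For a cluster point $q$, it follows that $\Delta_t(q)\to0$ along a subsequence. By monotonicity, $w_t\to q$.

Otherwise $\mathcal W$ is a convex subset of the boundary, so it lies on one ray. For projection onto a cone,

$$\Delta_t(p)=\tfrac12\|p\|^2+\tfrac12\|w_t\|^2-\langle w_t^*,p\rangle.$$

If there were two distinct cluster points, convergence of this expression at both would make $\|w_t\|$ converge. But distinct points of a ray have distinct norms.

*Two cones.* For $w=(W^1,W^2)$, use (3) with $x_i=2W^i_{12}$ and $y=W^1_{22}+W^2_{22}$. The continuous weights are

$$U^i=\begin{pmatrix}0&b_i\\ b_i&-T\end{pmatrix},$$

started at $b_1=b_2=T=1$. Let $\lambda_i>0$ solve $\lambda_i(\lambda_i+T)=b_i^2$, and put $\sigma_i=\lambda_i/(2\lambda_i+T)$. The eigenvector calculation above gives

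$$\|W^i\|=\lambda_i,\qquad x_i=2\sigma_ib_i,\qquad y=\lambda_1\sigma_1+\lambda_2\sigma_2,\qquad F=\tfrac12(\lambda_1^2+\lambda_2^2).$$

As before, the $\lambda_i$ are bounded, $T\to\infty$, and $b_ix_i\le4F$.

If $b_1\ge2b_2$, then $\sigma_1\ge\sigma_2$ and hence $z_1\ge2z_2$. Since $S_1\le2S_2$, this gives $m_1(z_1)\le2m_2(z_2)$, so $b_1-2b_2$ does not increase. The same holds with the indices exchanged. The increments are bounded, so $b_1\asymp b_2$.

For $b_j\ge b_i$, we have $1\le\sigma_j/\sigma_i\le\lambda_j/\lambda_i\le b_j^2/b_i^2$. Thus $\sigma_1\asymp\sigma_2$, $\lambda_1\asymp\lambda_2$ and $z_i\gtrsim b_i$. By Lemma A.3, both $\lambda_i$ stay bounded away from zero, and so $b_i\to\infty$.

If $w_t$ converged, then both $\lambda_i$ would converge. The ratios $b_1/b_2$ and $z_i/b_i$ would then have positive limits, contradicting Lemma A.4(b). ∎

### A.4 Proofs for Section 6

*Proof of Theorem 6.1.* Suppose that $\beta_t\to\infty$. Let $p$ be the point of $\mathcal W$ of least norm, and fix $\varepsilon>0$. The compact set $\{w:\|w\|^2\le\|p\|^2-2\varepsilon\}$ misses $\mathcal W$, so $f-\min f$ is bounded away from zero on it. Hence there is $C_\varepsilon>0$ with

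$$\tfrac12\big(\|p\|^2-\|w\|^2\big)\le\varepsilon+C_\varepsilon\big(f(w)-\min f\big)\quad\text{for all }w.$$

For large $t$, we have $C_\varepsilon\,\delta\beta\le\eta_t$, and (6) gives $\Delta_{t+1}(p)\le\Delta_t(p)+\varepsilon\,\delta\beta$. Therefore

$$\tfrac{\beta_t}2\|w_t-p\|^2\le\Delta_t(p)\le O(1)+\varepsilon\beta_t .$$

Dividing by $\beta_t$, then letting $t\to\infty$ and $\varepsilon\to0$, proves $w_t\to p$.

Suppose instead that $\beta_t\to\beta_\infty<\infty$. Use the problem of Theorem 5.1 with $w_0^*=(1,0,0)$. For an indicator regularizer, scaling the loss is the same as scaling the steps, so the prescribed value of $L$ is no restriction. The weights $w_t$ now attain the maximum in

$$F_t=\max_{w\in C}\big\{bx-Ty-\tfrac{\beta_t}2\|w\|^2\big\}.$$

The recursion (9) is unchanged. The energy is still nonincreasing, because the gradient step at fixed $\beta_t$ obeys (8) and raising $\beta_t$ lowers the maximum.

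Since $0\in C$, strong concavity gives $F_t\ge\frac12\|w_t\|^2$. Testing the next maximum at $w_t$ yields

$$F_{t+1}\ge(1-\delta\beta)F_t-2\eta_t\ell(w_t).$$

This adds the summable term $\delta\beta$ to $\varepsilon_t$ in the proof of Lemma A.3, so that lemma remains valid. The argument that $(b,T)$ is unbounded also remains valid, because $\beta_t$ converges.

Inequality (10) holds with $T+\beta_\infty$ in place of $T+1$. Hence (11) holds once $T\ge2\beta_\infty$ and $b\le2T$, and Step 1 gives $F_\infty>0$. In Step 2, the optimality condition becomes $\langle w_t^*-\beta_tw_t,\,c_k-w^-\rangle\le0$. We obtain

$$(-1)^k\zeta_{t_k}\ge\min\{1,\ F_\infty/(8\beta_\infty)\}-o(1),$$

so the weights do not converge. ∎
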